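\documentclass[final,onefignum,onetabnum]{siamart220329}
\usepackage{amsmath,amssymb,bm}
\newsiamremark{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\x}{\bm x}
\newcommand{\bk}{\bm k}
\newcommand{\W}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{R}}

\begin{document}

\title{Evaluating All Windows of an Additive Kernel: Moment Tensors, the Square-Root Barrier, and Asymptotic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fourier methods multiply with an additive kernel matrix one feature window at a time. With all windows of size $t$ on $d$ features, this costs about $d^t$ operations per data point. With $m$ Fourier modes per direction and many data points, fast matrix multiplication gives $(dm)^{\lceil t/2\rceil+\eps}$, and no tensor network computes the underlying moments with a smaller exponent. We lower the exponent to $17\lceil t/35\rceil$, which is below $0.486\,t$ for large $t$. We also show that all windows of size three can be evaluated with $(dm)^{1+\eps}$ operations per point, for every $\eps>0$, if and only if the asymptotic rank conjecture holds for all complex tensors. Both results follow from one unconditional fact: the third moments of a polynomially large block of points in $\C^D$ are generated by $D^{1+\eps}$ quadratic forms per point. The algorithms also cover derivative kernels and sensitivity indices. The bounds count exact arithmetic operations, and they require $t$ to be fixed and the number of points to exceed a fixed, very large power of $dm$.
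\end{abstract}

\section{Introduction}

Additive kernels are a standard way to apply kernel ridge regression and Gaussian processes to data with many features \cite{duvenaud}. Given points $\x_1,\dots,\x_N\in\mathbb R^d$, one chooses $P$ feature windows $\W\subseteq[d]:=\{1,\dots,d\}$ of size at most $t$ and sets
\begin{equation}\label{eq:kernel}
 K_{ij}=\sum_{\W}\kappa_\W\big(\x_i^\W-\x_j^\W\big),
\end{equation}
where $\x^\W$ is the restriction of $\x$ to $\W$. The ANOVA kernel of order $t$ uses all $P=\binom dt$ windows of size $t$. Iterative solvers and hyperparameter optimization need many products $Kv$, and similar products with the derivatives of $K$.

Wagner, Nestler and Stoll \cite{wns} compute these products by applying the non-equispaced fast Fourier transform (NFFT) to each window, with $t\le3$. The work per data point is proportional to $P$. For this reason they rule out using all low-order interactions, and they compare procedures for selecting a few. One of these procedures, based on sensitivity indices, itself needs a transform for every candidate window.

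We ask how much of this cost is necessary. The windows overlap heavily, and a data point consists of only $d$ numbers. When $N$ is large, how many operations per point are needed to evaluate \emph{all} windows?

Part of the answer follows from known results. Let $m$ be the number of Fourier modes per direction and let $D=dm+1$. All windows together amount to an order-$t$ moment tensor in dimension $D$. Splitting its $t$ factors into two halves turns it into a rectangular matrix product, which costs $D^{\lceil t/2\rceil+\eps}$ per point when $N$ is a large power of $D$. This is essentially optimal for pairs. For even $t$ and fixed $m$, it is the square root of the number of windows. Austrin, Kaski and Kubjas proved that every tensor network for the moment tensor has cost $\Omega(ND^{\lceil t/2\rceil})$ \cite[Theorem~1.2]{akk}.

We show that the square root is not the true cost at high order. For the trivariate windows of \cite{wns}, we determine exactly when the cost can be nearly linear in the size of the data. Section~\ref{sec:lit} reviews earlier techniques, and Section~\ref{sec:moments} reduces kernel products to moments. Section~\ref{sec:quad} contains the main construction. The complexity estimates follow in Section~\ref{sec:est}, and Section~\ref{sec:concl} concludes.

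\subsection*{Main Contributions}
In the statements below, $t$ and $\eps>0$ are fixed, arithmetic is exact, and $N\ge D^C$ for a constant $C=C(t,\eps)$.
\begin{itemize}
\item Any family of windows of size at most $t$ can be evaluated with $O(D^{17\lceil t/35\rceil+\eps})$ operations per point (Theorem~\ref{thm:high}). For the ANOVA kernel with fixed $m$ and large $t$, this is $O(P^{0.486})$.
\item The third-order ANOVA kernel can be evaluated with $O(D^{1+\eps})$ operations per point, for every $\eps$, if and only if the asymptotic rank conjecture holds for all complex tensors (Theorem~\ref{thm:three}). In that case the exponent for order $t$ is at most $\lceil t/3\rceil$.
\item Without any conjecture, the third moments of a block of $D^{O(1)}$ points are generated by $D^{1+\eps}$ quadratic forms per point (Theorem~\ref{thm:quad}). The exponent $1$ is optimal.
\end{itemize}
The constant $C$ is enormous. These results concern the complexity of the problem, and we claim no speed-up at practical sizes.

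\section{Evaluation Techniques for Many Windows}\label{sec:lit}

\subsection{Techniques in the Literature}

One entry of an ANOVA kernel with product base kernels costs $O(dt)$ operations by a recursion for elementary symmetric polynomials \cite{duvenaud}. A matrix-vector product is then quadratic in $N$. NFFT-based fast summation \cite{potts} is nearly linear in $N$, but treats the windows separately \cite{wns,wagner25}. Work can be shared between windows when the points lie on suitable grids \cite{hojlund}. Here the points are arbitrary.

The square root also appears outside the tensor network model. Evaluating a generic polynomial at one point takes at least about the square root of its number of coefficients in multiplications, even if linear operations are free; see \cite{lovett}. This does not bound the cost per point of many evaluations. Indeed, Shitov showed that tensor rank is not additive under direct sums \cite{shitov}.

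Our construction uses an idea from recent work in fine-grained complexity: split a computation into parts that are cheap for different reasons. Alman and Vassilevska Williams did this for selected entries of thin matrix products \cite{avw}. The algorithms that refute the hyperclique hypothesis \cite{fischer,alppw,chan} beat a tensor network lower bound by evaluating different terms in different orders. Chan et al.\ use anticommuting matrices for this purpose. A related identity, with terms that are cheap across one of two cuts, underlies the 3-SAT algorithm analyzed in \cite{majdoddin}. Multiway matrix products with a short summation index, the regime opposite to ours, are treated in \cite{kwise}.

We add to this idea a family of identities with a sliding balance between the two orders, and a telescoping argument that combines them without loss under tensor powers. We know of no earlier exponent below $t/2$ for polynomially many points, and no earlier form of the equivalence in Theorem~\ref{thm:three}.

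\subsection{Cost Model and Tools}\label{sec:tools}

An algorithm is a straight-line program with complex constants. Each addition, subtraction, multiplication or complex exponential is one operation. The program may depend on $N$, $d$ and the kernel, but not on the points or on $v$. Implied constants may depend on $t$ and $\eps$. We use three published results.
\begin{enumerate}
\item[(T1)] For every $\eps>0$ there is an integer $k$ such that an $R\times R^k$ matrix can be multiplied by an $R^k\times R$ matrix in $O(R^{k+1+\eps})$ operations. The same holds for an $R\times R$ matrix times an $R\times R^k$ matrix \cite{lotti}.
\item[(T2)] For every $\eps>0$, a $V\times r$ matrix with $r\le V^{0.32}$ can be multiplied by an $r\times V$ matrix in $O(V^{2+\eps})$ operations \cite{vxxz}.
\item[(T3)] If a polynomial can be computed with $s$ additions, subtractions and multiplications, then all its first partial derivatives can be computed together with $O(s)$ such operations \cite{baur}.
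\end{enumerate}

The rank $\rk(T)$ of a trilinear form $T(x,y,z)$ is the least number of products of three linear forms, one in each group of variables, that sum to $T$. We write $T^{\oplus N}$ for the sum of $N$ copies of $T$ in disjoint variables, and $T^{\otimes n}$ for its Kronecker power. The asymptotic rank is $\widetilde\rk(T)=\lim_n\rk(T^{\otimes n})^{1/n}$. By the \emph{asymptotic rank conjecture} we mean the statement
\[
 \widetilde\rk(T)\le D\qquad\text{for all $D$ and all }T\in\C^D\otimes\C^D\otimes\C^D .
\]
This is the extension to all tensors of a conjecture of Strassen \cite{strassen}; see \cite{km}. It implies that the exponent of matrix multiplication is $2$.

\section{Kernel Vector Products via Moment Tensors}\label{sec:moments}

\subsection{Fourier Theory}

As in \cite{wns}, each window kernel is replaced by a trigonometric polynomial with period $L$,
\begin{equation}\label{eq:trig}
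 \kappa_\W(\bm r)=\sum_{\bk\in\mathcal I_m^{|\W|}}\hat c_{\W,\bk}\,\e^{2\pi\ii\bk^\intercal\bm r/L},
 \qquad \mathcal I_m=\{-\tfrac m2,\dots,\tfrac m2-1\}.
\end{equation}
The coefficients are arbitrary. We return to the approximation error in Section~\ref{sec:gauss}. Inserting \eqref{eq:trig} into \eqref{eq:kernel} gives
\begin{equation}\label{eq:sum}
 (Kv)_i=\sum_{\W,\bk}\hat c_{\W,\bk}\,S(\bk,\W)\,\e^{2\pi\ii\bk^\intercal\x_i^\W/L}, \qquad
 S(\bk,\W)=\sum_{j=1}^Nv_j\,\e^{-2\pi\ii\bk^\intercal\x_j^\W/L}.
\end{equation}

The \emph{moment tensor} of vectors $u_i^{(1)},\dots,u_i^{(t)}\in\C^D$, $i\in[N]$, is
\[
 \sum_{i=1}^Nu_i^{(1)}\otimes\dots\otimes u_i^{(t)} .
\]
This map is called the Kruskal operator in \cite{akk}. Let $\tau_t$ be the infimum of all $\tau$ with the following property: for some $C$ and all $N,D$, the moment tensor can be computed with $C(ND^\tau+D^C)$ additions, subtractions and multiplications. Fixing factors to be constant shows that $\tau_t$ is nondecreasing in $t$. Merging $k$ factors at a time into a vector of length $D^k$ shows that $\tau_{kt}\le k\tau_t$. Hence, for all $t$ and $r$,
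\begin{equation}\label{eq:group}
 \tau_t\le\lceil t/r\rceil\,\tau_r .
\end{equation}

\begin{lemma}\label{lem:reduce}
For every $t$ and $\eps>0$ there is a constant $C$ such that, for any family of distinct windows of size at most $t$, all sums in \eqref{eq:sum} can be computed with $C(ND^{\tau_t+\eps}+D^C)$ operations, where $D=dm+1$.
\end{lemma}

\begin{proof}
Let $\phi(\x)\in\C^D$ consist of the number $1$ and the numbers $\e^{2\pi\ii kx_a/L}$ for $a\in[d]$ and $k\in\mathcal I_m$. Each pair $(\W,\bk)$ determines a position in an order-$t$ tensor: list the pairs $(a,k_a)$ for $a\in\W$ in increasing order of $a$, and fill the remaining places with the index of the entry $1$. The entry of $\sum_jv_j\phi(-\x_j)^{\otimes t}$ at this position is $S(\bk,\W)$.

Let $T$ have the entries $\hat c_{\W,\bk}S(\bk,\W)$ at these positions and zeros elsewhere. With the bilinear pairing of tensors,
\[
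 (Kv)_i=\big\langle T,\phi(\x_i)^{\otimes t}\big\rangle
 =\frac{\partial}{\partial w_i}\Big\langle T,\sum_{j=1}^Nw_j\phi(\x_j)^{\otimes t}\Big\rangle .
\]
The last pairing costs one moment tensor and $O(ND+D^t)$ further operations. Now apply (T3).
\end{proof}

\subsection{Processing the Data in Blocks}

By (T1), an outer product costs little more than writing down its factors, provided that we only need the sum of many such products. We apply this to whole blocks of points.

\begin{lemma}\label{lem:block}
Fix $t$, $\tau$, $C_0$ and an integer $q\ge2$. Suppose that for every power $D$ of $q$ there are a block size $B\le D^{C_0}$, an integer $R$ with $tBD\le R\le C_0BD^\tau$, and a vector $\psi$ of at most $R$ polynomials in the data of $B$ points, such that
\begin{enumerate}
\item[(i)] every entry of the moment tensor of the block is a linear combination of the products $\psi_i\psi_j$, and
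\item[(ii)] $\psi$ can be computed by one fixed linear map with at most $R$ outputs, followed by at most $R$ additions, subtractions and multiplications.
\end{enumerate}
Then $\tau_t\le\tau$.
\end{lemma}

\begin{proof}
Take $\eps>0$ and the integer $k$ from (T1). After padding with zeros, $D$ is a power of $q$ and the points form groups of $R^k$ blocks.

Consider one group. Applying the linear map to all its blocks is one matrix product of the second shape in (T1). We then finish the computation of $\psi$ in each block. Summing $\psi\psi^\intercal$ over the group is one product of the first shape. So a group costs $O(R^{k+1+\eps})$ operations.

We add the results of all groups and take the linear combinations from (i) once, at cost $O(D^tR^2)$. The total is $O(ND^\tau R^\eps)+D^{O(1)}$. Since $R\le C_0D^{C_0+\tau}$ and $\eps$ is arbitrary, the claim follows.
\end{proof}

For $B=1$, take $\psi$ to consist of the tensor products of the two halves of the factors. This recovers the known bound $\tau_t\le\lceil t/2\rceil$. To improve on it, we use polynomials that mix different points of a block.

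\section{Generating Third Moments by Few Quadratic Forms}\label{sec:quad}

Consider a block of $B$ points, where the point $p$ carries vectors $x_p,y_p,z_p\in\C^D$. Its third moments are the trilinear forms
\[
 M_{abc}(x,y,z)=\sum_px_{pa}\,y_{pb}\,z_{pc},\qquad a,b,c\in[D].
\]
For a set $\cA$ of bilinear forms in $(x,y)$, let $(\cA)$ be the span of all products of a member of $\cA$ with a linear form in $z$. For a set $\cB$ of bilinear forms in $(x,z)$, define $(\cB)$ in the same way with linear forms in $y$. The \emph{length} of a form is its number of monomials.

We look for small sets with $M_{abc}\in(\cA)+(\cB)$ for all $a,b,c$. The obvious choice consists of the $BD^2$ products $x_{pa}y_{pb}$.

\subsection{Identities on a Grid}

We begin with a fixed dimension $q=2^H$, $H\ge1$, and an exponentially large block. Its points are indexed by the grid
\[
 \Omega=\big\{p=(p_e)_{e\in[q]\times[q]}:\ p_e\in[q]\big\},\qquad|\Omega|=q^{q^2}.
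\]
The grid only labels the points and is unrelated to their position in feature space. An \emph{$e$-line} is a set of $q$ labels that agree in all coordinates except $e$. We write $p\sim_ep'$ if $p$ and $p'$ are distinct and lie on the same $e$-line.

The next lemma is a discrete product rule. It uses the fact that the commutator of $\operatorname{diag}(1,\dots,q)$ with the matrix having off-diagonal entries $1/(i-j)$ is the all-ones matrix minus the identity. This relation is familiar from Calogero--Moser systems \cite{kks}.

\begin{lemma}\label{lem:grid}
There are sets $\cA_s$ of bilinear forms in $(x,y)$ and $\cB_s$ of bilinear forms in $(x,z)$, for the integers $-H\le s\le H$, with the following properties.
\begin{enumerate}
\item[(i)] Each of $\cA_s$ and $\cB_s$ has at most $2|\Omega|q\,2^s$ members, all of length at most $q^2\,2^{\max(-s,0)}$.
\item[(ii)] $M_{abc}\in(\cA_s)+(\cB_{-s})$ for every $s$ and all $a,b,c\in[q]$.
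\item[(iii)] $\cA_{-H}=\cB_{-H}=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cA_H$ consist of all $x_{pa}y_{pb}$, let $\cB_H$ consist of all $x_{pa}z_{pc}$, and let $\cA_{-H}=\cB_{-H}=\emptyset$. This settles $s=\pm H$. We now construct $\cA_{-s}$ and $\cB_s$ for $0\le s<H$. For $0<s<H$, the sets $\cB_{-s}$ and $\cA_s$ are then obtained by exchanging $y$ and $z$.

Put $g=2^s$ and write the index $b$ as a pair $(j,b')\in[g]\times[q/g]$. We use the axes $e=(a,j)\in[q]\times[g]$. Define
\begin{align*}
 F_{p,b'}&=\sum_{e=(a,j)}\ \sum_{p'\sim_ep}\frac{x_{pa}\,y_{p',(j,b')}}{p_e-p'_e},\\
 G_{p',j,c}&=\sum_{a\in[q]}\ \sum_{p\sim_{(a,j)}p'}\frac{x_{pa}\,z_{pc}}{p_{(a,j)}-p'_{(a,j)}},\\
 E_{\lambda,c}&=\sum_{p\in\lambda}x_{pa}\,z_{pc}\qquad\text{for each $(a,j)$-line }\lambda .
\end{align*}
Let $\cA_{-s}$ consist of the forms $F$, and let $\cB_s$ consist of the forms $G$ and $E$. There are $|\Omega|q/g$ forms $F$, each of length at most $q^2g$. There are $|\Omega|qg$ forms $G$, each of length at most $q^2$. The $qg$ axes carry $|\Omega|g$ lines, so there are also $|\Omega|qg$ forms $E$, each of length $q$. This proves (i).

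For (ii), fix $a$, $b=(j,b')$ and $c$, and put $e_0=(a,j)$. Expanding the definitions gives
\begin{multline*}
 \sum_pp_{e_0}\,z_{pc}\,F_{p,b'}-\sum_{p',\,j'}p'_{e_0}\,y_{p',(j',b')}\,G_{p',j',c}\\
 =\sum_{e=(a',j')}\ \sum_{p\sim_ep'}\frac{p_{e_0}-p'_{e_0}}{p_e-p'_e}\;x_{pa'}\,y_{p',(j',b')}\,z_{pc},
\end{multline*}
where the last sum is over ordered pairs. The fraction equals $1$ if $e=e_0$ and $0$ otherwise. The right-hand side is therefore
\[
 \sum_{p\sim_{e_0}p'}x_{pa}\,y_{p'b}\,z_{pc}
 =\sum_{e_0\text{-lines }\lambda}E_{\lambda,c}\sum_{p'\in\lambda}y_{p'b}\;-\;M_{abc}.
\]
Solving for $M_{abc}$ shows that it lies in $(\cA_{-s})+(\cB_s)$.
\end{proof}

\subsection{Blocks of Polynomial Size}

For $s=0$ the lemma needs only $O(q)$ forms per point, but the block is exponentially large in $q$. We therefore keep $q$ fixed and take Kronecker powers.

Powering the single identity for $s=0$ is wasteful. A typical term has half of its factors in $(\cA_0)$ and half in $(\cB_0)$, and this leads to about $D^{3/2}$ forms per point. We first combine all the identities, so that a factor which is expensive on one side is cheaper on the other side by the same ratio.

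\begin{lemma}\label{lem:tele}
For all $a,b,c\in[q]$ we can write $M_{abc}=\sum_{s=-H}^{H-1}\Delta_s$ with
\[
 \Delta_s\in(\cA_s\cup\cA_{s+1})\cap(\cB_{-s}\cup\cB_{-s-1}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grid}, $M_{abc}=U_s+U'_s$ with $U_s\in(\cA_s)$ and $U'_s\in(\cB_{-s})$. Moreover, $U_{-H}=0$ and $U_H=M_{abc}$. Set $\Delta_s=U_{s+1}-U_s=U'_s-U'_{s+1}$.
\end{proof}

Now let $D=q^n$. Identify $[D]$ with $[q]^n$ and index the block by $\Omega^n$, so that
\[
 B=|\Omega|^n=D^{q^2}.
\]
For $\bm s\in\{-H,\dots,H\}^n$, let $\cA_{\bm s}$ be the set of Kronecker products $F_1\otimes\dots\otimes F_n$ with $F_i\in\cA_{s_i}$. Define $\cB_{\bm s}$ likewise, and put
\begin{equation}\label{eq:AB}
 \cA=\bigcup_{s_1+\dots+s_n\le n/2}\cA_{\bm s},\qquad
 \cB=\bigcup_{s_1+\dots+s_n\le n/2}\cB_{\bm s}.
\end{equation}
By Lemma~\ref{lem:grid}(i), each set in these unions satisfies
\begin{equation}\label{eq:count}
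 |\cA_{\bm s}|,\ |\cB_{\bm s}|\le2^nBD\,2^{s_1+\dots+s_n}\le3^nBD .
\end{equation}
Given $\eps>0$, we choose $H$ so large that
\begin{equation}\label{eq:H}
 6(2H+1)\le q^\eps .
\end{equation}

\begin{theorem}\label{thm:quad}
Let $\eps>0$, let $q=2^H$ satisfy \eqref{eq:H}, and let $D=q^n$ and $B=D^{q^2}$. The sets in \eqref{eq:AB} have at most $BD^{1+\eps}$ members each, and
\[
 M_{abc}\in(\cA)+(\cB)\qquad\text{for all }a,b,c\in[D].
\]
There are also sets $\cA'$ and $\cB'$ with these two properties whose members all have length at most $D^{5/2}$.
\end{theorem}

\begin{proof}
There are at most $(2H+1)^n$ vectors $\bm s$. So the size bound follows from \eqref{eq:count} and \eqref{eq:H}.

The moment $M_{abc}$ is the Kronecker product of the forms $M_{a_ib_ic_i}$, $i\in[n]$. Expand each factor by Lemma~\ref{lem:tele}, and consider one resulting term
\[
 \Delta^{(1)}_{r_1}\otimes\dots\otimes\Delta^{(n)}_{r_n}.
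\]
A Kronecker product of elements of $(\cA_{s_1}),\dots,(\cA_{s_n})$ lies in $(\cA_{\bm s})$. Hence the term lies in the sum of the spaces $(\cA_{\bm s})$ with $s_i\in\{r_i,r_i+1\}$. If $\sum_ir_i\le-n/2$, all these $\bm s$ satisfy $\sum_is_i\le n/2$, and the term lies in $(\cA)$.

The term also lies in the sum of the spaces $(\cB_{\bm s})$ with $s_i\in\{-r_i,-r_i-1\}$. If $\sum_ir_i>-n/2$, all these $\bm s$ satisfy $\sum_is_i<n/2$, and the term lies in $(\cB)$. This proves the first assertion.

It remains to shorten the forms. For $\bm s$ in \eqref{eq:AB}, let
\[
 s_+=\sum_i\max(s_i,0),\qquad s_-=\sum_i\max(-s_i,0).
\]
Since $s_++s_-\le Hn$, we have $2^{\min(s_+,s_-)}\le D^{1/2}$. Lengths multiply under Kronecker products, so the members of $\cA_{\bm s}$ have length at most $D^22^{s_-}$. If $s_-\le s_+$, this is already at most $D^{5/2}$.

If $s_->s_+$, write each member as a sum of $2^{s_--s_+}$ forms of length at most $D^22^{s_+}\le D^{5/2}$. By the first inequality in \eqref{eq:count}, this produces at most $2^nBD$ forms. Their span contains $\cA_{\bm s}$. Treating all $\cA_{\bm s}$ and $\cB_{\bm s}$ in this way gives $\cA'$ and $\cB'$.
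\end{proof}

\begin{remark}
Any sets with $M_{abc}\in(\cA)+(\cB)$ for all $a,b,c$ satisfy $|\cA|+|\cB|\ge BD$. To see this, set every $x_{pa}=1$ in $\sum_aM_{aaa}$. The result is a bilinear form in $(y,z)$ of rank $BD$, and each member of $\cA$ or $\cB$ contributes a term of rank at most one.
\end{remark}

\section{Complexity Estimates}\label{sec:est}

Theorem~\ref{thm:quad} says that few forms are needed. We still have to compute them at a cost close to their number.

\subsection{Windows of High Order}

At high order, each form is evaluated on a large family of arguments with a product structure. By (T2), its length then costs almost nothing.

\begin{theorem}\label{thm:high}
We have $\tau_{35}\le17$. Consequently, for every $t$ and $\eps>0$ there is a constant $C$ with the following property. For any family of distinct windows of size at most $t$, with kernels of the form \eqref{eq:trig}, the product $Kv$ can be computed with
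\[
 C\Big(N(dm)^{17\lceil t/35\rceil+\eps}+(dm)^C\Big)
\]
operations.
\end{theorem}

\begin{proof}
Fix $\eps>0$ and take $q$, $D$, $B$, $\cA'$ and $\cB'$ from Theorem~\ref{thm:quad}. Each point $p$ of a block carries $35$ vectors in $\C^D$. Call three of them $x_p$, $y_p$ and $z_p$. Merge the other $32$, eight at a time, into four tensor products
\[
 y'_p,\ y''_p,\ z'_p,\ z''_p\in\C^V,\qquad V=D^8 .
\]
For $\mu,\nu\in[V]$, put
\[
 y^{\mu\nu}_{pb}=y_{pb}\,y'_{p\mu}\,y''_{p\nu},\qquad
 z^{\mu\nu}_{pc}=z_{pc}\,z'_{p\mu}\,z''_{p\nu}.
\]
The entries of the order-$35$ moment tensor of the block are $M_{abc}(x,y^{\mu\nu},z^{\mu'\nu'})$.

Let $\psi$ list all the quantities
\[
 y^{\mu\nu}_{pb},\qquad z^{\mu\nu}_{pc},\qquad
 F(x,y^{\mu\nu})\ \ (F\in\cA'),\qquad G(x,z^{\mu\nu})\ \ (G\in\cB').
\]
By Theorem~\ref{thm:quad}, each moment is a linear combination of products $F(x,y^{\mu\nu})z^{\mu'\nu'}_{pc}$ and $G(x,z^{\mu'\nu'})y^{\mu\nu}_{pb}$. This is condition (i) of Lemma~\ref{lem:block}.

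The first two parts of $\psi$ cost $O(BD^{17})$ operations. For the third part, write $F\in\cA'$ as
\[
 F(x,y)=\sum_{l=1}^r\gamma_l\,x_{p_la_l}\,y_{p'_lb_l},\qquad r\le D^{5/2}=V^{5/16}.
\]
Then
\[
 F(x,y^{\mu\nu})=\sum_{l=1}^r\big(\gamma_l\,x_{p_la_l}\,y_{p'_lb_l}\,y'_{p'_l\mu}\big)\,y''_{p'_l\nu}.
\]
As a matrix in $(\mu,\nu)$, this is the product of a $V\times r$ and an $r\times V$ matrix, and both factors can be formed in $O(rV)$ operations. Since $5/16<0.32$, (T2) gives the cost $O(V^{2+\eps})$ for each $F$. The forms $G$ are handled in the same way.

Thus condition (ii) holds, with the identity as linear map and
\[
 R=O\big(BD^{1+\eps}V^{2+\eps}\big)=O\big(BD^{17+9\eps}\big).
\]
Lemma~\ref{lem:block} gives $\tau_{35}\le17+9\eps$ for every $\eps>0$. The bound for $Kv$ follows from \eqref{eq:group} and Lemma~\ref{lem:reduce}.
\end{proof}

\begin{remark}
For $t=35$ and $t=70$ the exponents are $17$ and $34$, against the tensor network bounds $18$ and $35$. The gap grows linearly in $t$. The telescoping step is essential for this: with $D^{3/2}$ forms per point, the same proof would give $17.5=35/2$. The ratio $17/35$ is not optimized, and it decreases when the constant $0.32$ in (T2) is improved.
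\end{remark}

\subsection{Trivariate Windows}

For $t=3$ there are no additional factors over which to spread the cost of a form. Instead we use the Kronecker structure of the sets \eqref{eq:AB}.

Fix a nonconstant univariate trigonometric polynomial $f$, such as a Fourier approximation of the Gaussian. The associated third-order ANOVA matrix is
\begin{equation}\label{eq:anova}
 K_{ij}=\sum_{\W\subseteq[d],\,|\W|=3}\ \prod_{a\in\W}f(x_{ia}-x_{ja}),
 \qquad\x_i\in[-\tfrac14,\tfrac14]^d .
\end{equation}

\begin{theorem}\label{thm:three}
In the model of Section~\ref{sec:tools}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The asymptotic rank conjecture holds.
\item[(b)] $\tau_3=1$.
\item[(c)] For every $\eps>0$ there is a $C$ such that, for all $N$ and $d$, the product of the matrix \eqref{eq:anova} with a vector can be computed exactly with $C(Nd^{1+\eps}+d^C)$ operations.
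\item[(d)] For every $\eps>0$ there is a $C$ such that $\rk(T^{\oplus N})\le CND^{1+\eps}$ for all $D$, all $T\in\C^D\otimes\C^D\otimes\C^D$ and all $N\ge D^C$.
\end{enumerate}
If they hold, then $17\lceil t/35\rceil$ can be replaced by $\lceil t/3\rceil$ in Theorem~\ref{thm:high}.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Reading the input shows that $\tau_3\ge1$. For the upper bound, fix $\eps>0$ and use the notation of Theorem~\ref{thm:quad}. Write $\dim T$ for the largest of the three dimensions of a tensor $T$. After padding with zeros, (a) says that $\widetilde\rk(T)\le\dim T$.

Let $T_s$ be the tensor of the bilinear map $(x,y)\mapsto(F(x,y))_{F\in\cA_s}$. We omit $s=-H$, for which the set is empty. Then $T_s\ne0$ and $\dim T_s\le Q:=2|\Omega|q^2$. The tensor belonging to $\cA_{\bm s}$ is
\[
 T_{\bm s}=\bigotimes_sT_s^{\otimes n_s},
\]
where $n_s$ counts the entries of $\bm s$ that equal $s$. By \eqref{eq:count}, $\dim T_{\bm s}\le3^nBD$ for every $\bm s$ in \eqref{eq:AB}.

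We need a rank bound that is uniform in $\bm s$. Fix an integer $J$ with $2Q^{2H+1}\le2^J$, and set
\[
 \nu=\lceil n/J\rceil,\qquad j_s=\lceil n_s/\nu\rceil\le J,\qquad U=\bigotimes_sT_s^{\otimes j_s}.
\]
The power $U^{\otimes\nu}$ is the Kronecker product of $T_{\bm s}$ with at most $(2H+1)\nu$ further nonzero factors $T_s$. Only finitely many tensors $U$ occur as $n$ and $\bm s$ vary. So (a) provides a constant $C_1$, independent of $n$ and $\bm s$, with $\rk(U^{\otimes\nu})\le C_1(2\dim U)^\nu$. It follows that
\[
 \rk(T_{\bm s})\le\rk(U^{\otimes\nu})\le C_1\,3^nBD\,\big(2Q^{2H+1}\big)^\nu\le C_12^J\,6^nBD .
\]

The same bound holds for $\cB_{\bm s}$. Summing over $\bm s$ and using \eqref{eq:H}, we find $O(BD^{1+\eps})$ products of two linear forms whose span contains $\cA\cup\cB$. Let $\psi$ consist of these products and the entries of $y$ and $z$. By Theorem~\ref{thm:quad}, condition (i) of Lemma~\ref{lem:block} holds. Condition (ii) holds because one linear map produces all the linear forms. Hence $\tau_3\le1+\eps$.

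(b)$\Rightarrow$(c). This is Lemma~\ref{lem:reduce} with $m$ fixed. The final assertion of the theorem follows from the same lemma and \eqref{eq:group}.

(c)$\Rightarrow$(d). Let $T$ be given and put $d=3D$. The function $f'$ takes infinitely many values on $[-\frac14,\frac14]$. Therefore the $D^3$ functions
\[
 \bm\xi\mapsto f'(-\xi_a)\,f'(-\xi_{D+b})\,f'(-\xi_{2D+c}),\qquad a,b,c\in[D],
\]
are linearly independent on $[-\frac14,\frac14]^d$. We can thus choose $D^3$ points $\bm\xi_j$ and complex weights $v_j$ such that
\[
 \sum_jv_j\,f'(-\xi_{ja})\,f'(-\xi_{j,D+b})\,f'(-\xi_{j,2D+c})=T_{abc}\qquad\text{for all }a,b,c .
\]

Add $N$ variable points $(x_i,y_i,z_i)$ with weight zero. Run the program from (c) and sum the $N$ outputs at the variable points. If $N$ is at least a sufficiently large power of $D$, this takes $s=O(ND^{1+\eps})$ operations. All intermediate results are entire functions of the inputs, so the program is also correct for complex inputs. In the Taylor expansion of the result at the origin, the part of degree one in each of $x$, $y$ and $z$ is
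\[
 \sum_{i=1}^NT(x_i,y_i,z_i)=T^{\oplus N},
\]
because only windows that meet all three groups of features contribute to it.

Now expand every intermediate result at the origin, and discard the monomials of degree at least two in any one group. An exponential becomes a cubic polynomial in its argument. So the program becomes one with $O(s)$ multiplications of such truncated series.

The $xy$-part of a product $uw$ is
\[
 u_0w_{xy}+w_0u_{xy}+u_xw_y+u_yw_x,
\]
where the subscripts denote constant, linear and bilinear parts. The other two bilinear parts are analogous. Each multiplication thus introduces at most six new products of two linear forms. By induction, every bilinear part lies in the span of these $O(s)$ products. By a second induction, every trilinear part is a sum of these products, each multiplied by a linear form in the remaining group. Hence $\rk(T^{\oplus N})=O(s)$.

(d)$\Rightarrow$(a). Let $r=\lceil CD^{1+\eps}\rceil$ and fix $N\ge D^C$. Write $\langle N\rangle$ for the unit tensor of size $N$. By (d), the tensor $\langle N\rangle\otimes T=T^{\oplus N}$ is a restriction of $\langle N\rangle\otimes\langle r\rangle$. Applying this $j$ times shows that $\langle N\rangle\otimes T^{\otimes j}$ is a restriction of $\langle Nr^j\rangle$. Hence $\widetilde\rk(T)\le r$.

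For $T_0$ of format $D_0\times D_0\times D_0$, apply this to $T=T_0^{\otimes n}$. We obtain
\[
 \widetilde\rk(T_0)^n\le\big\lceil CD_0^{n(1+\eps)}\big\rceil .
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Gaussian Kernel, Derivative Kernel and Sensitivity Indices}\label{sec:gauss}

Finally, we apply the estimates to the additive Gaussian kernel
\[
 K_{ij}=\sum_\W\sigma_\W^2\exp\Big(-\frac{\|\x_i^\W-\x_j^\W\|_2^2}{2\ell^2}\Big)
\]
and to its derivative kernel $K^{\mathrm{der}}=\frac\ell2\,\partial K/\partial\ell$. The Fourier approximation used below is standard; compare \cite{barnett}.

\begin{corollary}\label{cor:gauss}
Fix $t$ and $\eps>0$. Let the points lie in $[-\frac14,\frac14]^d$, let the windows be distinct and of size at most $t$, and let $\ell>0$ and $0<\delta<\frac12$. Then every entry of $Kv$ and of $K^{\mathrm{der}}v$ can be computed to within $\delta\|v\|_1\sum_\W\sigma_\W^2$, using in total $O(N(dm)^{\tau_t+\eps}+(dm)^C)$ operations. Here $C=C(t,\eps)$ and
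\[
 m=O\Big(\ell^{-1}\sqrt{\log(1/\delta)}+\log(1/\delta)\Big).
\]
\end{corollary}

\begin{proof}
Let $f_0(r)=\e^{-r^2/2\ell^2}$ and $f_1(r)=\frac{r^2}{2\ell^2}f_0(r)$. Their Fourier transforms are
\[
 \hat f_0(\zeta)=\sqrt{2\pi}\,\ell\,\e^{-2\pi^2\ell^2\zeta^2},\qquad
 \hat f_1(\zeta)=\big(\tfrac12-2\pi^2\ell^2\zeta^2\big)\hat f_0(\zeta).
\]
For $i=0,1$ we have $|f_i(r)|\le\e^{-r^2/4\ell^2}$ and $|\hat f_i(\zeta)|\le\sqrt{2\pi}\,\ell\,\e^{-\pi^2\ell^2\zeta^2}$.

Take $\rho\ge1$ and $L=1+2\ell\rho$, and let $m$ be the least even integer with $m/2-1\ge\rho L/\ell$. Poisson summation gives
\[
 \sum_{n\in\mathbb Z}f_i(r+nL)=\frac1L\sum_{k\in\mathbb Z}\hat f_i(k/L)\,\e^{2\pi\ii kr/L}.
\]
For $|r|\le\frac12$, the terms with $n\ne0$ contribute at most $2\sum_{n\ge1}\e^{-n^2\rho^2}$. The terms with $k\notin\mathcal I_m$ contribute at most $2\sqrt{2\pi}\int_\rho^\infty\e^{-\pi^2u^2}\,\mathrm du$. Both bounds are $O(\e^{-\rho^2})$.

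Apart from its weight, each window of $K$ or $K^{\mathrm{der}}$ is a sum of at most $t$ products of at most $t$ factors $f_0$ and $f_1$. These factors are bounded by $1$. So the window has an approximation \eqref{eq:trig} with uniform error $O(\e^{-\rho^2})$. Choose $\rho^2=\log(1/\delta)+O(1)$ and apply Lemma~\ref{lem:reduce}.
\end{proof}

For fixed $\ell$, and with $N$ and $1/\delta$ polynomial in $d$, we have $m=O(\log d)$. If $N$ is a sufficiently large power of $d$, the cost per point is then $O(d^{\tau_t+\eps})$.

\begin{remark}
The computation of global sensitivity indices in \cite[Section~4]{wns} uses the data only through the sums $S(\bk,\W)$. Lemma~\ref{lem:reduce} supplies these for all $\binom dt$ candidate windows at once. For a given coefficient vector $v$, the indices of all windows therefore obey the same cost bound as one kernel product.
\end{remark}

\section{Conclusion}\label{sec:concl}

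For sufficiently large data sets, the arithmetic cost of an additive kernel is not governed by its number of windows. At high order and fixed Fourier resolution, the cost per point of the ANOVA kernel is polynomially below even the square root of that number. For trivariate windows, nearly linear cost in the size of the data is equivalent to the asymptotic rank conjecture. In our model, proving that the full third-order kernel is polynomially more expensive than an arrangement into disjoint windows would therefore refute that conjecture.

Three questions remain open. First, we do not know whether $\tau_t/t\to0$. Second, our blocks contain $D^{q^2}$ points for a large constant $q$, and much smaller blocks would be needed for any practical use. Third, our cost per point grows with $m$, whereas that of the NFFT does not. Our results thus give no improvement for length-scales so small that $m$ exceeds a sufficiently large power of $d$.

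\end{document}
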